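# Shuffled Fleets: Nearly Tight Limits on Recruiting Crowdsensing Participants over a Bounded Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing participant occupies one place at a time, so she covers at most $z$ tasks in an auction of $z$ timesteps. We study how this limits the approximability of Budgeted Value Maximization, the recruitment problem behind the IncentMe framework. Unless NP = RP, no polynomial-time algorithm achieves ratio $1-1/e+C\sqrt{\ln z/z}$ for a fixed $z\ge2$, even with certain routes, unit costs and unit values. Conversely, for every fixed $z$ we give a randomized polynomial-time algorithm with ratio $1-1/e+c/\sqrt z$, for arbitrary known costs, values and independent mobility distributions. Here $c,C>0$ are absolute constants. The achievable advantage over $1-1/e$ is thus determined up to a factor $O(\sqrt{\log z})$. Both bounds also hold for budgeted maximum coverage with sets of size at most $z$, where the best advantage we know of was of order $1/z$, for unit costs.

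**Index Terms**—Crowdsensing, Uncertain Mobility, Maximum Coverage, Hardness of Approximation, Randomized Rounding.

## 1 INTRODUCTION

A mobile crowdsensing platform pays drivers and commuters to take measurements along their routes. It must choose whom to hire before it knows where they will be. Restuccia *et al.* [1] formalized this choice as *Budgeted Value Maximization* (BVM). They showed that BVM is NP-hard, and proposed auctions with a stated ratio of about $0.2107-\lambda$, where $\lambda$ is the largest contribution of one participant relative to the optimum.

**Motivations.** How far can this ratio be raised in polynomial time, even if all costs are known? The customary answer is $1-1/e$, which is attainable for monotone submodular functions [2] and optimal for coverage [3]. That hardness result, however, places no bound on the size of the sets. In BVM the auction duration $z$ bounds what one participant can cover.

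For example, let an auction last one timestep, with known positions and equal costs. Hiring one driver in each of the most valuable occupied sectors is then optimal. Hardness must therefore build up as the auction gets longer, and we ask at what rate.

**Challenges.** Each direction has its own obstacle.

- A hard set system need not describe any movement. Its elements must split into $z$ timesteps, with each set containing one element per timestep.
- After a random first round of hiring, marginal values fluctuate, and a second round can favor the participants whose value rose. However, their routes may overlap, and the resulting collisions can cancel the gain.

**Novel Contributions.** Our results are as follows.

- We construct *shuffled fleets*. These instances show that, unless NP = RP, ratio $1-1/e+C\sqrt{\ln z/z}$ is unattainable in polynomial time (Theorem 1).
- We show that this bound is nearly tight. For every fixed $z$ and known costs, ratio $1-1/e+c/\sqrt z$ is attainable in randomized polynomial time, however the routes overlap (Theorem 2).
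- Combined with the impossibility result of [5], this shows that for every fixed duration, truthful elicitation of private costs is a strictly stronger restriction than polynomial time.

The results are asymptotic. Our constant $c$ is very small, and a factor of order $\sqrt{\log z}$ separates the two bounds.

**Paper Organization.** Section 2 defines the problem and Section 3 proves both bounds. Section 4 compares them with earlier guarantees, Section 5 discusses related work, and Section 6 concludes.

## 2 SYSTEM MODEL

We use the model of [1]. There are $s$ sectors and $z$ timesteps.

**Definition 1.** *(Tasks and mobility).* A task $t$ is a pair (sector, timestep) with value $w_t\ge0$. Participant $k$ has cost $c_k\ge 0$. She is present at task $t$ with probability $p_{kt}$, independently of the other participants. Her probabilities at each timestep sum to at most 1, so
$$\sum_t p_{kt}\le z. \tag{1}$$

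**Problem 1.** *BVM($z$).* Given a budget $B$, find a set $S$ of participants with $c(S)=\sum_{k\in S}c_k\le B$ that maximizes
$$V(S)=\sum_t w_t\Big(1-\prod_{k\in S}(1-p_{kt})\Big).$$

The function $V$ is monotone and submodular [1]. We denote the optimum by OPT.

**Definition 2.** *(Approximation ratio).* An algorithm has ratio $\alpha$ if its output $S$ always respects the budget and $\mathbb E V(S)\ge\alpha\,\mathrm{OPT}$.

**Remarks.** A mechanism that pays each winner at least her cost, and at most $B$ in total, outputs a feasible set. Our lower bound therefore applies to every such mechanism that runs in polynomial time. Our algorithm uses only (1), so it also handles weighted, budgeted maximum coverage with sets of size at most $z$.

## 3 APPROXIMABILITY OF BVM

We first prove the lower bound. We then introduce a linear relaxation and a two-round way of rounding it, whose gain is a *signal* minus a *collision cost*. We show that if collision costs can be large, they can themselves be turned into a gain. Otherwise, we construct a signal of order $1/\sqrt z$.

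### 3.1 Hardness by Shuffled Fleets

A Label Cover instance consists of a biregular bipartite graph with sides $U,U'$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to that of $v$.

We use the following consequence of the PCP and parallel repetition theorems [6], [7]; see [3] for regularity. For every $\eta\in(0,1/2]$, with alphabets of size $\eta^{-O(1)}$, it is NP-hard to distinguish satisfiable instances (YES) from those where no labeling satisfies more than a fraction $\eta$ of the edges (NO).

**Theorem 1.** *There is an absolute constant $C$ such that, for every fixed $z\ge2$, no randomized polynomial-time algorithm for BVM($z$) has ratio $1-1/e+C\sqrt{\ln z/z}$, unless NP = RP. This holds even if all costs and values equal 1, all $p_{kt}\in\{0,1\}$, and $\lambda$ is an arbitrarily small constant.*

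*Proof.* Take a Label Cover instance with $\eta=1/z$.

*(Regions).* A sector is a tuple $(v,(u_b)_{b\in\Sigma'})$, where $v\in U'$ and each $u_b$ is a neighbor of $v$. For $u\in U$ and $a\in\Sigma$, the *region* $(u,a)$ consists of the sectors in which $v$ is adjacent to $u$ and $u_{\pi_{uv}(a)}=u$. By biregularity, every region has $s/|U|$ sectors. In the YES case, the $|U|$ regions given by a satisfying labeling partition the sectors.

In the NO case, consider any family of $\ell|U|$ regions, written as lists $L_u\subseteq\Sigma$. We claim that it leaves uncovered a fraction of the sectors at least
$$e^{-\ell}-(1+\ell)\sqrt\eta. \tag{2}$$
Let $\mu_{vb}$ be the fraction of neighbors $u$ of $v$ with $b\in\pi_{uv}(L_u)$, and let $\mu_v=\max_b\mu_{vb}$. The uncovered fraction of the sectors at $v$ is $\Pi_v=\prod_b(1-\mu_{vb})$. If $\mu_v<1$, then $\ln(1-\mu_{vb})\ge-\mu_{vb}/(1-\mu_v)$, and the AM–GM inequality gives
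$$e^{-\sum_b\mu_{vb}}\le\Pi_v^{1-\mu_v}\le\Pi_v+\mu_v.$$
The outer inequality is trivial if $\mu_v=1$. The average of $\sum_b\mu_{vb}$ over $v$ is at most $\ell$. By Jensen's inequality, it remains to bound the average of $\mu_v$ by $(1+\ell)\sqrt\eta$.

Vertices with $|L_u|>\eta^{-1/2}$ form a fraction at most $\ell\sqrt\eta$ of $U$, and contribute at most that much. The other vertices contribute at most $\sqrt\eta$. Otherwise, giving each $v$ a label attaining $\mu_v$, and each $u$ a random label from its list, would satisfy more than a fraction $\eta$ of the edges in expectation. This proves (2).

*(Fleets).* Give each region a *fleet* of $s/|U|$ participants. At each timestep, place the fleet on its region by an independent, uniformly random bijection. These placements are the routes, and they are known to the platform. There are $|\Sigma|s$ participants. Set all costs and values to 1, and let $B=s$.

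In the YES case, hiring the fleets of the partition gives value $zs$.

In the NO case, fix a set $S$ of $s$ participants before the routes are drawn. Let $x_{ua}$ be the fraction of fleet $(u,a)$ in $S$, so that $\sum x_{ua}=|U|$. At each timestep, a sector is missed with probability $\prod(1-x_{ua})$, the product being over the regions that contain it. The same probability arises if each region is picked independently with probability $x_{ua}$, and then $\mathbb E\ell=1$. Since (2) is convex in $\ell$,
$$\mathbb E V(S)\le(1-1/e+2/\sqrt z)\,zs.$$

Reveal the $zs$ positions of the members of $S$ one at a time. Two possible values of the next position can be coupled by transposing them in the relevant bijection, which changes $V(S)$ by at most 1. By Azuma's inequality, $V(S)$ exceeds its mean by $\epsilon zs$ with probability at most $e^{-\epsilon^2zs/2}$.

Take $\epsilon=2\sqrt{\ln(e|\Sigma|)/z}=O(\sqrt{\ln z/z})$. There are at most $(e|\Sigma|)^s$ sets $S$. Hence, with probability at least $1-e^{-s}$,
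$$\mathrm{OPT}\le\theta zs,\qquad\text{where }\theta=1-1/e+2/\sqrt z+\epsilon.$$

An algorithm with ratio $\theta+z^{-1/2}$ exceeds $\theta zs$ with probability at least $z^{-1/2}$ in the YES case. Repeating it decides Label Cover with bounded error. Thus NP $\subseteq$ BPP, which implies NP = RP. Starting from many disjoint copies of the Label Cover instance makes $\lambda$ arbitrarily small. □

### 3.2 Fractional Relaxation

The rest of Section 3 proves the following counterpart.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every fixed $z\ge1$, BVM($z$) with known costs has a randomized polynomial-time algorithm with ratio $1-1/e+c/\sqrt z$.*

We use a constant $\delta\in(0,1)$, chosen in Section 3.6. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute and do not depend on $\delta$. Until Section 3.6, we assume that $z$ is sufficiently large and that every cost is at most $B/z^2$.

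For a vector $x$ with entries in $[0,1]$, put
$$y_t=\sum_kx_kp_{kt},\qquad b_t=\sum_{k:\,p_{kt}\ge1/2}x_k,\qquad \phi_t=\min\Big\{1,\;y_t,\;\frac14+\frac{y_t}2+b_t\Big\},$$
and let $\Phi(x)=\sum_tw_t\phi_t$. This function is concave, and $\Phi(0)=0$.

**Lemma 1.** *$V(S)\le\Phi(\mathbf 1_S)$ for every $S$.*

*Proof.* Only the third term of the minimum needs an argument, and only when all members of $S$ have $p_{kt}<1/2$. Add them one at a time, and let $q$ be the current probability of covering $t$. A step changes $q-y_t/2$ by $(1/2-q)p_{kt}$, which is positive only if $q<1/2$. Since $y_t\ge q$ before such a step, the quantity is at most $q/2+(1/2-q)/2=1/4$ after it. □

Fix $x$ maximizing $\Phi$ subject to $\sum_kc_kx_k\le B$, which is a linear program. Write $\Phi=\Phi(x)\ge\mathrm{OPT}$, and discard the participants with $x_k=0$.

Let $m_t=\prod_k(1-x_kp_{kt})$. If $m_t<1/4$, we *damp* task $t$: we multiply all its $p_{kt}$ by a common factor so that $m_t\in[1/4,1/3]$. Damping only lowers $V$. In Lemmas 2–5, the symbols $p,y,m,V$ refer to the damped instance, while $\phi_t$ and $\Phi$ keep their original values. Since $m_t\le e^{-y_t}$ and $\phi_t\ge\frac12\min\{1,y_t\}$, we have
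$$m_t\ge\tfrac14,\qquad y_t\le\ln4,\qquad\sum_tw_ty_t\le3\Phi. \tag{3}$$
Hiring each $k$ independently with probability $x_k$ gives expected value $F=\sum_tw_t(1-m_t)$.

**Definition 3.** *(Active participants, tight tasks).* Participant $k$ is *active* if $x_k\le\delta/\sqrt z$. Let $N_t$ be the set of active participants with $p_{kt}\ge1/2$. Task $t$ is *tight* if it is undamped and $x(N_t)\ge1/20$.

By (1) and (3), each participant lies in at most $2z$ of the sets $N_t$, and $x(N_t)\le3$.

**Lemma 2.** *We have $F\ge(1-1/e)\Phi$. If the tight tasks have total value less than $\Phi/2$, then $F\ge(1-1/e+\Omega(\delta/\sqrt z))\Phi$.*

*Proof.* A damped task has $1-m_t\ge\frac23\phi_t$. An undamped task has $1-m_t\ge1-e^{-y_t}\ge(1-1/e)\phi_t$. If it is not tight, there are two cases.

1. $b_t<1/10$. Then $\phi_t\le\min\{1,y_t,0.35+y_t/2\}$, so $1-e^{-y_t}\ge0.7\phi_t$. By concavity, it suffices to check this at $y_t=0.7$ and $y_t=1.3$.
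2. Inactive participants contribute at least $1/20$ to $b_t$. Then $\sum_kx_k^2p_{kt}^2\ge\delta/(80\sqrt z)$. Since $e^{-y_t}\ge m_t\exp(\frac12\sum_kx_k^2p_{kt}^2)$, we get $e^{-y_t}-m_t\ge\delta/(640\sqrt z)$.

As $\phi_t\le1$, the hypothesis of the second claim implies that non-tight tasks account for at least half of $\Phi$. □

### 3.3 Two-Round Recruitment

Let $R$ be the least integer with $\sum_{r=2}^R1/(r+1)\ge80$. It is an absolute constant. Algorithm 1 is driven by a *response* $u$, which gives each active participant $k$ a real function $u_k$ of the pools and signs drawn in the first round.

---
**Algorithm 1** Two-round recruitment

**Input:** $x$, response $u$

1. Each inactive $k$ joins $S_1$ independently with probability $x_k$.
2. Each active $k$ independently enters at most one of the pools $P_1,\dots,P_R$, each with probability $x_k/R$.
3. Each pool member draws an independent uniform sign $\varepsilon_k$, and joins $S_1$ if $\varepsilon_k=-1$.
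4. Let $\tilde u_k$ be $u_k$ clipped to $[-1,\sqrt z]$.
5. Each active $k$ joins $S_2$ independently with probability $x_k(1+\tilde u_k)/2$.
6. **Return** $S=S_1\cup S_2$.

---

From now on, vectors and matrices are indexed by active participants. We use the inner product $\langle f,f'\rangle=\sum_kx_kf_kf'_k$ and its norm $\|f\|$. A matrix $\kappa$ acts as the operator $(\kappa f)_k=\sum_l\kappa_{kl}x_lf_l$. For random variables, $\|\cdot\|_q$ denotes the $L^q$ norm.

**Definition 4.** *(Collision cost).* A matrix $\kappa$ is *admissible* if it is positive semidefinite, its diagonal entries are at most 1, and its operator norm is at most 1. We put
$$\mathrm{Col}(\kappa)=\sum_tw_t\sum_{k,l}x_kx_l\,p_{kt}p_{lt}\,\kappa_{kl},\qquad\nu=\max_{\kappa\text{ admissible}}\mathrm{Col}(\kappa).$$

For the covariance matrix $\kappa^u$ of a response, the norm condition says that $\mathrm{Var}\langle f,u\rangle\le\|f\|^2$ for all $f$.

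**Definition 5.** *(Valid response, signal).* A response is *valid* if $\kappa^u$ is admissible and, for all $k$,
$$\mathbb Eu_k=0,\qquad\|u_k-\tilde u_k\|_2\le1/z,\qquad\mathbb E\big[|u_k|\;\big|\;k\in S_1\big]\le3.$$
Let $Y_t=\prod_{k\in S_1}(1-p_{kt})$ and $\beta_t=\exp(-\frac12\sum_{k\text{ active}}x_kp_{kt})\in[\frac12,1]$. The *signal* of $u$ is
$$\mathrm{Sig}(u)=\frac12\sum_tw_t\beta_t\sum_kx_kp_{kt}\,\mathbb E[Y_tu_k].$$

### 3.4 Proof of Theoretical Properties

**Lemma 3.** *For a valid response, Algorithm 1 satisfies $\mathbb E(c(S)-B)^+\le4B/z$ and*
$$\mathbb EV(S)\ge F+\mathrm{Sig}(u)-\mathrm{Col}(\kappa^u)-O(\delta/\sqrt z)\,\Phi.$$

*Proof.* *(Value).* Count each member of $S_1\cap S_2$ as two independent participants. Since $\Pr[k\in S_1\cap S_2]\le x_k^2$ for active $k$, this overstates the expected value by at most $3\delta\Phi/\sqrt z$, by (3).

Let $\Delta_t=\frac12\sum_kx_kp_{kt}u_k$, and define $\tilde\Delta_t$ likewise from $\tilde u$. Note that $\tilde\Delta_t\ge-1$. Given the first round, task $t$ is missed with probability at most
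$$Y_t\beta_te^{-\tilde\Delta_t}\le Y_t\beta_t-Y_t\beta_t\tilde\Delta_t+\tilde\Delta_t^2.$$
The inequality $(1-a/2)e^{-a/2}\le1-a+a^2/2$ gives $\beta_t\mathbb EY_t\le m_t+\delta y_t/\sqrt z$. Moreover, $\|\Delta_t-\tilde\Delta_t\|_2\le y_t/z$, and $\tilde\Delta_t^2\le2\Delta_t^2+2(\Delta_t-\tilde\Delta_t)^2$. Finally, $\sum_tw_t\mathbb E\Delta_t^2=\mathrm{Col}(\kappa^u)/4$. Summing over the tasks and using (3) proves the value bound.

*(Cost).* We have $\sum_kc_k^2x_k\le(B/z)^2$. The difference $c(S_1)+c(S_2)-\sum_kc_kx_k$ is the sum of four terms:

- the deviation of $c(S_1)$ from its mean;
- the deviation of $c(S_2)$ from its mean given the first round;
- $\frac12\sum_kc_kx_ku_k$;
- $\frac12\sum_kc_kx_k(\tilde u_k-u_k)$.

Each has $L^2$ norm at most $B/z$, the first two by independence and the last two by validity. □

The next lemma converts the largest possible collision cost into a gain.

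**Lemma 4.** *There is a valid response with $\mathrm{Sig}(u)-\mathrm{Col}(\kappa^u)\ge2^{-13}\nu-O(\delta/\sqrt z)\Phi$.*

*Proof.* Let $\kappa$ attain $\nu$, and let $\gamma=1/128$. Put $\zeta_l=\varepsilon_l$ for pool members and $\zeta_l=0$ otherwise. These variables are independent and symmetric, with $\mathbb E\zeta_l^2=x_l$. We use the Riesz product
$$u_k=\prod_l(1+\gamma\kappa_{kl}\zeta_l)-1.$$

*(Collisions).* Let $\kappa'_{kl}=\sum_jx_j\kappa_{kj}\kappa_{lj}$. As operators, $\kappa'=\kappa^2\preceq\kappa$, so $\kappa'$ is admissible. Its entrywise powers $\kappa'^{\circ d}$ are admissible too. Indeed, by Schur's theorem, entrywise multiplication by a positive semidefinite matrix with diagonal at most 1 preserves positive semidefiniteness and does not increase the norm. Now
$$\kappa^u_{kl}=\prod_j(1+\gamma^2x_j\kappa_{kj}\kappa_{lj})-1,\qquad\text{so}\qquad\kappa^u\preceq\sum_{d\ge1}\frac{\gamma^{2d}}{d!}\kappa'^{\circ d},$$
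because the additional terms on the right, those with a repeated index $j$, are positive semidefinite. Hence $\kappa^u/(2\gamma^2)$ is admissible, and $\mathrm{Col}(\kappa^u)\le2\gamma^2\nu$.

*(Validity).* Clearly $\mathbb Eu_k=0$, $u_k\ge-1$, and $\mathbb E[1+u_k\mid k\in S_1]\le1$. Also,
$$\mathbb E(1+u_k)^8\le\prod_l\mathbb Ee^{8\gamma\kappa_{kl}\zeta_l}\le e^{64\gamma^2\kappa'_{kk}}\le2.$$
Therefore $\mathbb E(u_k-\tilde u_k)^2\le2z^{-3}$.

*(Signal).* By independence,
$$\mathbb E[Y_t(1+u_k)]=\mathbb EY_t\cdot\prod_l(1+\alpha_l),\qquad\alpha_l=\gamma\kappa_{kl}\frac{x_lp_{lt}/2}{1-x_lp_{lt}/2}.$$
The product is at least
$$\exp\Big(\sum_l(\alpha_l-\alpha_l^2)\Big)\ge1+\frac\gamma2\sum_lx_lp_{lt}\kappa_{kl}-O(\delta/\sqrt z).$$
Each task contributes a nonnegative amount to $\mathrm{Col}(\kappa)$, and $\beta_t\mathbb EY_t\ge1/8$. Thus $\mathrm{Sig}(u)\ge\gamma\nu/32-O(\delta/\sqrt z)\Phi$. Finally, $\gamma/32-2\gamma^2=2^{-13}$. □

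### 3.5 A Response with Large Signal

Every valid response has collision cost at most $\nu$. It remains to find one with a large signal when $\nu$ is small. We use Bonami's inequality [10]: a polynomial $f$ of degree at most $d$ in independent uniform signs satisfies $\|f\|_q\le(q-1)^{d/2}\|f\|_2$ for $q\ge2$.

**Lemma 5.** *There is a constant $c_0\in(0,1]$, independent of $\delta$, with the following property. If the tight tasks have total value at least $\Phi/2$ and $\nu\le\Phi/\sqrt z$, then some valid response has $\mathrm{Sig}(u)\ge c_0\Phi/\sqrt z$.*

*Proof.* The response is built from products of signs, one per pool, of participants who share a task with $k$. Steps 1–3 select these products. Steps 4–6 make the response valid, and Step 7 bounds its signal.

**Step 1: overlaps are moderate.** For tight tasks, let $X(t,t')=x(N_t\cap N_{t'})$ and $D_t=\sum_{t'\text{ tight}}X(t,t')^2$. Consider the matrix
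$$\kappa_{kl}=\frac{\#\{t\text{ tight}:k,l\in N_t\}}{6z}.$$
It is positive semidefinite, with $\kappa_{kk}\le1$ and $\sum_lx_l\kappa_{kl}\le1$, so it is admissible. Therefore
$$\sum_{t\text{ tight}}w_tD_t\le24z\,\mathrm{Col}(\kappa)\le24\sqrt z\,\Phi.$$
It follows that the set $T$ of tight tasks with $D_t\le96\sqrt z$ has total value at least $\Phi/4$.

For a nonempty tuple $\tau$ of participants, let $A(\tau)$ be the set of $t\in T$ such that $N_t$ contains all entries of $\tau$. Put $n(\tau)=|A(\tau)|\le2z$.

**Step 2: choosing the degree.** Let $L=(2z)^{1/20}$, and let $K_0$ be a large constant. Call $\tau=(k_0,\dots,k_r)$ *good* if:

- its entries are distinct and $n(\tau)\ge1$;
- $n(k_i,k_j)\le K_0\sqrt z$ for all $i\ne j$;
- deleting any one entry multiplies $n(\tau)$ by at most $L$.

Fix $t\in T$, and draw $k_0,k_1,\dots$ independently from $N_t$ with probabilities proportional to $x$. The numbers
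$$\theta_r=\mathbb E\ln\frac{n(k_0,\dots,k_{r-1})}{n(k_0,\dots,k_r)}$$
are nonnegative and sum to at most $\ln2z$. So some $r\in\{2,\dots,R\}$ has $(r+1)\theta_r\le(\ln2z)/80$. By exchangeability and Markov's inequality, the third condition then fails with probability at most $1/4$.

For $i\ne j$, we have $\mathbb En(k_i,k_j)\le400D_t=O(\sqrt z)$ and $\Pr[k_i=k_j]\le20/\sqrt z$. Hence the tuple is good with probability at least $1/2$.

We can therefore fix one $r$ and a set $T^*\subseteq T$, of total value at least $\Phi/(4R)$, such that
$$\sum_{\tau\text{ good}:\;t\in A(\tau)}\;\prod_{i=0}^rx_{k_i}\ge\tfrac12\,20^{-(r+1)}\qquad\text{for all }t\in T^*. \tag{4}$$

We also record a consequence of goodness:

(∗) *If all entries but one are fixed, the participants that complete them to a good tuple have total $x$-mass at most $3L$.*

Indeed, each such participant lies in $N_t$ for at least a fraction $1/L$ of the tasks $t\in T$ common to the fixed entries, and $x(N_t)\le3$.

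**Step 3: pruning.** Write $\tau=(k_0,\sigma)$, and call $\sigma$ *present* if $\sigma\in P_1\times\dots\times P_r$. Let $\mathcal H$ be the set of good tuples whose $\sigma$ is present.

For $I\subseteq\{0,\dots,r\}$, let $\deg_I(\tau)$ count the $\tau'\in\mathcal H$ that agree with $\tau$ on $I$. Here $\tau'$ has weight 1 if $0\in I$, and weight $x_{k'_0}$ otherwise. Let $\omega_t=\prod_{i=1}^r|P_i\cap N_t|$. For a large constant $K$, call $\tau\in\mathcal H$ *regular* if:

- (a) $\deg_{\{0\}}(\tau)\le Kz$;
- (b) $\deg_I(\tau)\le K\sqrt z$ whenever $|I|\ge2$;
- (c) $\deg_I(\tau)\le KL$ whenever $|I|=r$;
- (d) the average of $\omega_t$ over $t\in A(\sigma)$ is at most $K$.

Fix a good $\tau$ and condition on its $\sigma$ being present. Then $\mathbb E|P_i\cap N_t|\le1+3/R\le2$. Participants are independent and none is in two pools, so a product of these counts over distinct pools has mean at most $2^r$. Furthermore,
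$$\deg_I(\tau)\le3\sum_{t\in A(\tau_I)}\;\prod_{i\ge1,\;i\notin I}|P_i\cap N_t|.$$
So the quantities in (a), (b) and (d) have means $O(z)$, $O(\sqrt z)$ and $O(1)$. Those in (c) have mean at most $1+3L$, by (∗). By Markov's inequality, for $K$ large enough,
$$\Pr[\tau\text{ is regular}\mid\sigma\text{ is present}]\ge7/8. \tag{5}$$

**Step 4: the basic polynomial.** In Steps 4–6 the pools are fixed and only the signs are random. Let $\mathcal H_k=\{\sigma:(k,\sigma)\text{ is regular}\}$ and $\chi_\sigma=\prod_{l\in\sigma}\varepsilon_l$. Define
$$h_k=z^{-1/2}\sum_{\sigma\in\mathcal H_k}\chi_\sigma,\qquad\rho_{kl}=\mathbb E[h_kh_l]=\frac{|\mathcal H_k\cap\mathcal H_l|}z.$$
By (a), $\rho_{kk}\le K$. We show that each row $\rho_k$ has small norm.

Fix $k$, and put $\mu(t)=\sum_{\sigma\in\mathcal H_k}\mathbf 1[t\in A(\sigma)]/n(\sigma)$. Then $\sum_t\mu(t)\le Kz$. Since $\mu(t)\le\omega_t$, condition (d) gives $\sum_t\mu(t)^2\le K^2z$. Every $\sigma\in\mathcal H_l$ has $n(l,\sigma)\ge n(\sigma)/L$, so
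$$z\rho_{kl}\le L\sum_{t:\,l\in N_t}\mu(t).$$
We square and sum over $l$, then apply Cauchy–Schwarz in $t'$:
$$\|\rho_k\|^2\le\frac{L^2}{z^2}\sum_{t,t'}\mu(t)\mu(t')X(t,t')\le\frac{L^2}{z^2}\cdot Kz\cdot K\sqrt z\cdot\max_{t\in T}\sqrt{D_t}=O(z^{-3/20}). \tag{6}$$

**Step 5: removing large eigenvalues.** The operator $\rho$ may have large norm, so we pass to $h'=(\mathrm{Id}+\rho)^{-1}h$. Then
$$\mathrm{Var}\langle f,h'\rangle=\langle f,\rho(\mathrm{Id}+\rho)^{-2}f\rangle\le\|f\|^2. \tag{7}$$
Since $h_k-h'_k=\langle\rho_k,h'\rangle$, inequalities (6) and (7) give
$$\|h_k-h'_k\|_2=O(z^{-3/40}). \tag{8}$$

For a present $\sigma$, let $\hat h(\sigma)$ and $\hat h'(\sigma)$ be the vectors of coefficients of $\chi_\sigma$. By (∗), $\|\hat h'(\sigma)\|\le\|\hat h(\sigma)\|\le\sqrt{3L/z}$. Hence, for all $k$ and $\sigma$,
$$|\hat h_k(\sigma)-\hat h'_k(\sigma)|\le\|\rho_k\|\sqrt{3L/z}=O(z^{-1/2-1/20}). \tag{9}$$

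**Step 6: bounding the response from below.** We complete the square. For nonempty $J\subseteq\{1,\dots,r\}$, let $g^J_k$ be the part of $h_k^2$ that comes from pairs $\sigma,\sigma'$ differing exactly on $J$. Thus
$$h_k^2=\rho_{kk}+\sum_Jg_k^J,\qquad g_k^J=\sum_{a,a'}M(k;a,a')\,\chi_a\chi_{a'}.$$
Here $a,a'\in\prod_{i\in J}P_i$ differ in every position, and $zM(k;a,a')$ counts their common completions to members of $\mathcal H_k$. Each monomial arises from $2^{|J|}$ ordered pairs $(a,a')$. Therefore
$$\mathrm{Var}\langle f,g^J\rangle\le2^r\sum_{a,a'}\Big(\sum_kx_kf_kM(k;a,a')\Big)^2. \tag{10}$$
There are three cases.

1. $2\le|J|\le r-1$. By (a) and (b), $\sum_{a,a'}M(k;a,a')\le K^2\sqrt z$ and $\sum_kx_kM(k;a,a')\le K/\sqrt z$. Cauchy–Schwarz bounds (10) by $2^rK^3\|f\|^2$.
2. $|J|=r$. Now $\sum_{a,a'}M(k;a,a')M(l;a,a')\le\rho_{kl}^2$, and $\sum_lx_l\rho_{kl}^2\le1$ by (6). So (10) is at most $2^r\|f\|^2$.
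3. $|J|=1$. By (b), $M\le K/\sqrt z$. By (a) and (c), $\sum_{a,a'}M(k;a,a')\le K^2L$. So $\|g_k^J\|_2^2=O(L/\sqrt z)$.

For a large constant $K_1\ge K+2$, define the response
$$u_k=\frac1{K_1}\Big(2h'_k+\sum_{|J|\ge2}g_k^J\Big).$$
It has mean zero. Bonami's inequality gives $\|h_k^2\|_2=O(1)$, and $\sum_{|J|\ge2}g^J_k$ is the part of $h_k^2$ of degree at least 4. With (8), this yields $\|u_k\|_2\le1$ for $K_1$ large enough. By (7) and cases 1–2, we may also assume $\mathrm{Var}\langle f,u\rangle\le\|f\|^2$. Moreover, $\mathbb E[|u_k|\mid\varepsilon_k=-1]\le2$ if $k$ is in a pool.

To bound the clipping error, write
$$K_1u_k=(1+h_k)^2-1-\rho_{kk}-\xi_k,\qquad\xi_k=2(h_k-h'_k)+\sum_{|J|=1}g_k^J.$$
So $u_k<-1$ only if $\xi_k>1$, and the clipping error is then at most $\xi_k$. By (8) and case 3, $\|\xi_k\|_2=O(z^{-3/40})$. All degrees are at most $2R$, so Bonami's inequality gives
$$\mathbb E(u_k-\tilde u_k)^2\le\mathbb E\xi_k^{40}+z^{-3}\,\mathbb Eu_k^8=O(z^{-3}).$$
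These bounds hold for every choice of pools. Averaging over the pools shows that $u$ is valid.

**Step 7: the signal.** Fix the pools and the inactive members of $S_1$. Then $Y_t$ is a number in $[0,1]$ times
$$\prod_{l\text{ in a pool}}\Big(1-\frac{p_{lt}}2+\varepsilon_l\frac{p_{lt}}2\Big).$$
As a polynomial in the signs, it has nonnegative coefficients $\hat Y_t$ that sum to at most 1. The coefficients of each $g_k^J$ are nonnegative too. By (9), for *every* task $t$ and every active $k$,
$$\mathbb E[Y_tu_k]\ge\frac2{K_1\sqrt z}\Big(\mathbb E\sum_{\sigma\in\mathcal H_k}\hat Y_t(\sigma)-O(z^{-1/20})\Big). \tag{11}$$

Now let $t\in T^*$, and let $\tau=(k,\sigma)$ be good with $t\in A(\tau)$. Then $\sigma$ is present with probability $R^{-r}\prod_{l\in\sigma}x_l$. Given this event, $\hat Y_t(\sigma)\ge4^{-r}Y'$, where $Y'\in[0,1]$ is the factor contributed by the participants outside $\sigma$. Its conditional mean is at least $m_t\ge1/4$. By (5), the conditional mean of $Y'\cdot\mathbf 1[\tau\text{ is regular}]$ is at least $1/8$.

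Summing over $\tau$ with (4), we obtain
$$\sum_kx_kp_{kt}\;\mathbb E\sum_{\sigma\in\mathcal H_k}\hat Y_t(\sigma)=\Omega(1)\qquad\text{for }t\in T^*.$$
For all other tasks this sum is nonnegative. Since $T^*$ has value $\Omega(\Phi)$, inequalities (11) and (3) give
$$\mathrm{Sig}(u)\ge\big(\Omega(1)-O(z^{-1/20})\big)\Phi/\sqrt z.\qquad\square$$

### 3.6 Approximation Ratio

Algorithm 2 combines the roundings. It removes large costs by partial enumeration, as in [9].

---
**Algorithm 2** Recruitment for BVM($z$)

1. **For** each affordable set $G$ of at most $z^3$ participants, do lines 2–5.
2. Hire $G$, replace $w_t$ by $w_t\prod_{k\in G}(1-p_{kt})$, and let $B'=B-c(G)$. Discard the remaining participants of cost above $B'/z^2$.
3. Solve the linear program with budget $B'$.
4. Sample one set by independent rounding. Sample further sets by Algorithm 1, using the response of Lemma 4 and the response of Lemma 5 for each $r\in\{2,\dots,R\}$.
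5. Order each sampled set greedily by marginal value per unit cost. Its longest prefix of cost at most $B'$, together with $G$, is a candidate.
6. **Return** the best candidate.

---

*Proof of Theorem 2.* First consider one residual instance, and write $B$ for its budget. There are three cases.

1. The tight tasks have value less than $\Phi/2$. Then Lemma 2 applies to independent rounding.
2. Case 1 fails and $\nu\ge c_0\Phi/(2\sqrt z)$. Lemmas 3 and 4 give expected value at least $F+(2^{-14}c_0-O(\delta))\Phi/\sqrt z$.
3. Otherwise, Lemmas 3 and 5, with $\mathrm{Col}(\kappa^u)\le\nu$, give at least $F+(c_0/2-O(\delta))\Phi/\sqrt z$.

Fix $\delta$ small enough. In every case, one of the sampled sets satisfies
$$\mathbb EV(S)\ge(1-1/e+c'/\sqrt z)\Phi,\qquad\mathbb E(c(S)-B)^+\le4B/z,$$
for an absolute $c'>0$. This remains true for the undamped $V$.

Suppose $c(S)>B$. Lemma 1 and the concavity of $\Phi(\cdot)$ give $V(S)\le\Phi\,c(S)/B$. The prefix kept in line 5 costs at least $(1-z^{-2})B$. By submodularity, its value per unit cost is at least that of $S$. So the loss is at most $\Phi\cdot((c(S)-B)/B+z^{-2})$, and the expected loss is $O(\Phi/z)$.

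Now order an optimal set greedily by marginal value, and let $G$ be its first $z^3$ members, or all of them if there are fewer. Each later member adds at most $\mathrm{OPT}/z^3$ to $G$. Line 2 discards at most $z^2$ of them, so $\Phi\ge\mathrm{OPT}-V(G)-\mathrm{OPT}/z$. The ratio is therefore at least $1-1/e+c'/\sqrt z-O(1/z)$.

This proves the bound for all $z$ above some absolute $z_0$. For smaller $z$, inequality (1) also holds with $z_0$, so we run the algorithm for $z_0$ and decrease $c$.

For fixed $z$ there are polynomially many sets $G$. Lemma 4 requires a semidefinite program over a bounded, full-dimensional region. Lemma 5 requires listing tuples of constant length and solving a linear system. All of this takes polynomial time, with numerical errors that can be made exponentially small. □

## 4 PERFORMANCE COMPARISON

### 4.1 Comparison with Existing Work

Table 1 lists the guarantees that apply to BVM($z$).

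TABLE 1: Approximation ratios for BVM($z$).

| Work | Setting | Ratio |
|---|---|---|
| IncentMe [1] | private costs | $0.2107-\lambda$ |
| Jalaly and Tardos [11] | private costs, large markets | about $0.387$ |
| Anari *et al.* [5] | private costs, any truthful mechanism | at most $1-1/e$ |
| Sviridenko [2] | known costs | $1-1/e$ |
| Badanidiyuru *et al.* [4] | unit costs, certain routes | $1-1/e+\Theta(1/z)$ |
| **Theorem 2** | known costs, fixed $z$ | $1-1/e+\Omega(1/\sqrt z)$ |
| **Theorem 1** | polynomial time, NP $\ne$ RP | at most $1-1/e+O(\sqrt{\log z/z})$ |

The lower bound uses certain routes, while the algorithm allows uncertain ones. Uncertain mobility therefore does not change the exponent of $z$.

### 4.2 Consequences for Mechanisms

**Private Costs.** Additive values are the instances of BVM in which each participant has a sector to herself. For these, no truthful budget-feasible mechanism beats $1-1/e$, even in large markets and with unlimited computation [5]. By Theorem 2, for every fixed $z$ the best polynomial-time ratio exceeds the best truthful ratio by at least $c/\sqrt z$.

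**Fixed Tariffs.** Suppose the platform pays every winner a tariff announced in advance. It can run Algorithm 2 on those who bid at most the tariff, with all costs set equal to the tariff. A bid then affects only eligibility, so the mechanism is truthful, individual-rational and budget-feasible for every outcome of its coins. Against the best selection at that tariff, its ratio is $1-1/e+c/\sqrt z$. Theorem 1 applies to this benchmark too, because its instances have equal costs.

## 5 RELATED WORK

Singer [12] introduced budget-feasible mechanisms, and Chen *et al.* [13] improved his ratios. Large markets were studied in [5] and [11]. None of these guarantees improves when the auction is short.

The closest algorithmic work is that of Badanidiyuru *et al.* [4], who showed that the greedy algorithm beats $1-1/e$ on sets of bounded size. Caragiannis and Monaco [14] obtained ratio $5/6$ for sets of size three, which is far better than our bound for that size. Our relaxation adds one constraint per task to the standard coverage program [15]. Barman *et al.* [16] showed, in the more general setting of concave coverage, that a common success probability below one makes coverage easier to approximate.

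The regions in Theorem 1 are a variant of Feige's reduction [3]. The idea of bounding degrees by random sampling is due to Trevisan [8]. The fleets carry out this sampling so that every set becomes a route.

For constraint satisfaction with degree $D$, Håstad [17] beat the random assignment by order $1/D$. Barak *et al.* [18] reached order $1/\sqrt D$ for odd XOR constraints and for triangle-free instances. We take from them the plan of fixing some variables at random and letting the others respond. Räty and Tomon [19] bounded hypergraph cuts by a spectral quantity after a random restriction, with a bound that degrades with the codegree. Their argument influenced our use of $\nu$, through which Lemmas 4 and 5 dispense with any assumption on overlaps. The telescoping choice of $r$ follows the pattern of correlation rounding [20], and Riesz products are a classical tool of harmonic analysis.

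## 6 CONCLUSIONS

We have determined, up to a factor $O(\sqrt{\log z})$, how far polynomial-time recruitment with known costs can exceed $1-1/e$ in an auction of fixed duration $z$. An advantage of order $1/\sqrt z$ is always available, and shuffled fleets rule out more than order $\sqrt{\log z/z}$ unless NP = RP. We have not closed the remaining gap. We conjecture that $\sqrt{\log z/z}$ is the true order.
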